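\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}

\title{A Short Grid-Free Proof of the Regret Bound for\\
Randomised Gaussian Process Upper Confidence Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the Bayesian regret bound of Berk, Gupta, Rana and
Venkatesh for randomised GP-UCB. A single pathwise inequality, obtained by
shrinking the search space towards the optimum, replaces the discretisation in
earlier proofs. The published statement omits a factor from its shape
parameter, and we show that it is false as printed. With that factor restored,
our argument gives the published bound with its constants. We also show that,
without the factor, the regret is still sub-linear, and the printed inequality
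holds for all large horizons if the kernel is squared exponential or the
dimension is at most three.
\end{abstract}

\section{Introduction}
When each evaluation of a function requires a costly experiment, the inputs
must be chosen with care. \emph{Bayesian optimisation} chooses them using a
statistical model of the function. One of its best understood rules is the
\emph{Gaussian process upper confidence bound} (GP-UCB) \cite{srinivas}, in
which a parameter $\beta_t$ weighs uncertainty against predicted value. Berk
et al.\ \cite{berk} proposed drawing $\beta_t$ from a gamma distribution. The
main result for their method, RGP-UCB, is a regret bound in which the scale of
this distribution is left free \cite[Theorem 3]{berk}.

Their proof, and the corrected analysis by Takeno et al.\ \cite{takeno},
reduce the problem to a finite one through a sequence of grids. We work on the
search space itself. The idea is that a Lipschitz function can only rise far
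above a level by doing so on a set of substantial volume. It is therefore
enough to control the \emph{average} excess of the objective over the largest
acquisition value, which is a one-dimensional Gaussian integral.

The theorem cannot be proved exactly as printed, because it is false. The
condition on the shape parameter derived in \cite{berk} contains the number of
grid points, but the value then adopted does not. Either this factor must be
restored or the conclusion must depend on the prior, and we treat both
repairs. This paper provides:
\begin{itemize}
\item A short, self-contained proof of the theorem with the factor restored,
under the usual assumptions and with the published constants
(Section~\ref{sec:proof}).
\item A counterexample to the printed statement (Section~\ref{sec:false}).
\item Regret bounds for the printed algorithm, which recover the printed
inequality at large horizons for the kernel used in \cite{berk}
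(Sections~\ref{sec:general}--\ref{sec:large}).
\end{itemize}
The first item is the simplified proof, and it does not rely on the others.

\section{Background}
This section fixes the model and describes the existing analyses.

\subsection{Bayesian Optimisation}
Let $\X\subset[0,r]^d$ be compact and convex, and let $\nu$ be the uniform
probability measure on $\X$ (within its affine hull). The objective $f$ has a
maximiser $x^*\in\X$. In round $t$ we select $x_t$ and observe $f(x_t)$ plus
independent $\mathcal{N}(0,\sigma_{noise}^2)$ noise, where $\sigma_{noise}>0$.
The data after round $t$ is $D_t$. The initial data $D_0$ consists of
$t_0\ge0$ such observations at points chosen independently of $f$. The
\emph{Bayesian regret} is
\[
BR_T=\sum_{t=1}^T\E[f(x^*)-f(x_t)].
\]

\subsection{Gaussian Process}
The prior of $f$ is a centred Gaussian process whose kernel satisfies
$0<k(x,x)\le1$. Given $D_t$, the process is again Gaussian, with mean $\mu_t$
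and standard deviation $0<\sigma_t\le1$. Our only regularity assumption is
that, for some random variable $L$,
\begin{equation}\label{eq:lip}
|f(x)-f(x')|\le L\,\|x-x'\|_\infty/r\quad\text{for all }x,x'\in\X,
\qquad \Lambda:=\E L<\infty.
\end{equation}
This gives $\E\|f\|_\infty<\infty$, so the regret is well defined.
Assumption \eqref{eq:lip} follows from the condition
$P\{\sup_\X|\partial_jf|>z\}\le ae^{-(z/b)^2}$ used in
\cite{srinivas,berk,takeno}, in which we may take $a\ge1$. Indeed,
$L=r\sum_j\sup_\X|\partial_jf|$ has
\[
\Lambda\le rd\int_0^\infty\min\{1,ae^{-(z/b)^2}\}\,dz
\le rdb\big(\sqrt{\log a}+\sqrt\pi/2\big).
\]
The squared exponential kernel $\exp(-\|x-x'\|_2^2/2l^2)$ satisfies this
condition for every lengthscale $l$ \cite{srinivas}.

\subsection{Acquisition Functions}
GP-UCB takes $x_t$ to be a (measurably selected) maximiser of
\[
\alpha_{t-1}(x)=\mu_{t-1}(x)+\sqrt{\beta_t}\,\sigma_{t-1}(x).
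\]
On finite domains, Russo and Van Roy \cite{russo} showed how confidence bounds
control the Bayesian regret, using a Gaussian tail integral and the
Cauchy--Schwarz inequality. We use both steps. We also use the observation of
\cite{berk} that a random $\beta_t$ enters the tail integral through its
moment generating function.

Continuous domains are usually treated by building a grid for each round,
rounding $x^*$ to it, estimating the rounding error and summing a tail bound
over the grid \cite{srinivas,kandasamy}. Takeno et al.\ identified technical
problems in \cite{berk} and repaired the analysis along these lines
\cite[Section 4.1 and Appendices C and D]{takeno}. Theirs is the closest work
to ours, and the simplest correct proof that we know of. Our
Lemma~\ref{lem:shrink} takes the place of these four steps. The shrinking
device behind it comes from Blum and Kalai's analysis of universal portfolios
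\cite{blum}. A different grid-free analysis, for Thompson sampling in the
frequentist setting, is given in \cite{roy}.

\section{Proposed Proof}\label{sec:proof}
We first state the claim of \cite{berk} precisely, and then prove its
corrected form.

\subsection{RGP-UCB}
In each round, RGP-UCB draws $\beta_t\sim\Gamma(\kappa_t,\theta)$
independently of $f$, the noise and the past. The scale $\theta>0$ is
arbitrary. For a non-decreasing sequence $N_t\ge1$, we set the shape to
\begin{equation}\label{eq:kappa}
\kappa_t=\max\left\{0,\
\frac{\log\big(N_t(t^2+1)/\sqrt{2\pi}\big)}{\log(1+\theta/2)}\right\},
\end{equation}
with $\beta_t=0$ if $\kappa_t=0$. Since
$\E e^{-\beta_t/2}=(1+\theta/2)^{-\kappa_t}$, for $t\le T$ we have
\begin{equation}\label{eq:gamma}
\E\beta_t\le\theta\kappa_T,\qquad
\frac{\E e^{-\beta_t/2}}{\sqrt{2\pi}}\le\frac1{N_t(t^2+1)}.
\end{equation}
The proof of \cite[Theorem 1]{berk} requires $N_t$ to be the grid size
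$\tau^d$. The printed statements use $N_t=1$, and also lack the truncation at
zero, without which their $\kappa_1$ is negative.

Let $F$ be the distribution function of $\beta_T$, let $\gamma$ be the
Euler--Mascheroni constant, and put
\[
q_T=F^{-1}\Big(1-\frac1T\Big),\qquad
B_T=\Big[1+\frac{\kappa_T-1}{q_T}\Big]\gamma+q_T,\qquad
S_T=\E\sum_{t=1}^T\sigma_{t-1}^2(x_t).
\]
The inequality of \cite[Theorem 3]{berk} is
\begin{equation}\label{eq:claim}
BR_T\le\sqrt{B_T\,T\,S_T}+\sum_{t=1}^T\frac1{t^2+1}+\frac{\pi^2}6.
\end{equation}
Here we read the free index in the printed coefficient as $T$, and take the
random sum of variances in expectation. In \cite{berk}, $B_T$ arises as an
approximation to $\E\max_{t\le T}\beta_t$, and it is undefined at $T=1$. We
prove the bound for every $T$ with $\theta\kappa_T$ in its place, and then
compare the two coefficients.

\subsection{Theoretical Analysis}
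We begin with a deterministic inequality. Write $z_+=\max\{z,0\}$.

\begin{lem}\label{lem:shrink}
For every $u\in\mathbb{R}$ and every real $\tau\ge1$,
\[
f(x^*)-u\le\frac L\tau+\tau^d\int_\X(f-u)_+\,d\nu.
\]
\end{lem}
\begin{proof}
The set $x^*+(\X-x^*)/\tau$ lies in $\X$ by convexity and has measure at least
$\tau^{-d}$. On this set, $f-u\ge f(x^*)-u-L/\tau$ by \eqref{eq:lip}.
\end{proof}

Taking $u$ to be the largest acquisition value bounds the regret, whatever the
distribution of $\beta_t$.

\begin{theorem}\label{thm:general}
Let each $\beta_t\ge0$ have finite mean and be drawn independently of $f$, the
noise and the past. For any numbers $\tau_t\ge1$,
\[
BR_T\le\sqrt{S_T\sum_{t=1}^T\E\beta_t}
+\sum_{t=1}^T\left(\tau_t^d\,\frac{\E e^{-\beta_t/2}}{\sqrt{2\pi}}
+\frac\Lambda{\tau_t}\right).
\]
\end{theorem}
\begin{proof}
Put $u_t=\alpha_{t-1}(x_t)$, and let $\E_t$ denote expectation given
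$D_{t-1}$ and $\beta_t$. These determine $x_t$ and $u_t$, so
$\E_t[u_t-f(x_t)]=\sqrt{\beta_t}\,\sigma_{t-1}(x_t)$. By the Cauchy--Schwarz
inequality for $\E\sum_t$,
\begin{equation}\label{eq:split}
BR_T\le\sqrt{S_T\sum_{t=1}^T\E\beta_t}+\sum_{t=1}^T\E[f(x^*)-u_t].
\end{equation}
For each fixed $x$ we have $u_t\ge\alpha_{t-1}(x)$ and $\sigma_{t-1}(x)\le1$,
so
\[
\E_t(f(x)-u_t)_+\le\int_{\sqrt{\beta_t}}^\infty
z\,\frac{e^{-z^2/2}}{\sqrt{2\pi}}\,dz=\frac{e^{-\beta_t/2}}{\sqrt{2\pi}}.
\]
Integrate this against $\nu$, and apply Lemma~\ref{lem:shrink} with $u=u_t$
and $\tau=\tau_t$ to the last sum in \eqref{eq:split}.
\end{proof}

This completes the regret analysis. The next lemma serves only to express the
result through $B_T$. It is a classical property of distributions with
increasing failure rate \cite{barlow}, and we include its proof.

\begin{lem}\label{lem:quantile}
If $T\ge3$ and $\kappa_T\ge1$, then $\theta\kappa_T\le q_T\le B_T$.
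\end{lem}
\begin{proof}
Let $G=1-F$. The ratio
$G(z)/F'(z)=\int_0^\infty(1+v/z)^{\kappa_T-1}e^{-v/\theta}dv$ is
non-increasing, so $\log G$ is concave. As $G(\beta_T)$ is uniform on $(0,1)$,
Jensen's inequality gives $\log G(\theta\kappa_T)\ge\E\log G(\beta_T)=-1$.
Thus $G(\theta\kappa_T)>1/T$, which proves the first inequality. The second is
immediate.
\end{proof}

We can now state the corrected form of \cite[Theorem 3]{berk}.

\begin{theorem}\label{thm:main}
Let $\tau_t\ge\max\{1,\Lambda t^2\}$ be non-decreasing, and run RGP-UCB with
$N_t=\tau_t^d$. For every $\theta>0$ and $T\ge1$,
\[
BR_T\le\sqrt{\theta\kappa_T\,T\,S_T}+\sum_{t=1}^T\frac1{t^2+1}+\frac{\pi^2}6.
\]
In particular, \eqref{eq:claim} holds whenever $T\ge3$ and $\kappa_T\ge1$.
\end{theorem}
\begin{proof}
Substitute \eqref{eq:gamma} and $\Lambda/\tau_t\le t^{-2}$ into
Theorem~\ref{thm:general}, and then use Lemma~\ref{lem:quantile}.
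\end{proof}

The resolution $\tau_t=rdb\,t^2(\sqrt{\log(ad)}+\sqrt\pi/2)$ of \cite{takeno},
rounded up, is admissible here, so the shorter proof needs no extra
exploration. The conditions for the form \eqref{eq:claim} exclude only
finitely many $T$. For $\theta\le16$, which covers all values tested in
\cite{berk}, they hold for every $T\ge5$.

\section{Results for the Printed Parameter}
We now determine what remains true without the correction. Throughout this
section $N_t=1$, and implied constants may depend on the model and on $\theta$.

\subsection{A Counterexample}\label{sec:false}
The printed bound does not grow when the problem becomes harder.

\begin{theorem}\label{thm:false}
Fix $\theta$, $\sigma_{noise}$, $t_0$ and any $T$ for which the right side of
\eqref{eq:claim} is defined. For the squared exponential kernel on $[0,1]$,
inequality \eqref{eq:claim} fails once $l$ is small enough.
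\end{theorem}
\begin{proof}
The right side is at most $T\sqrt{B_T}+\pi^2/3$, which does not depend on $l$.
If $c$ is the current posterior covariance, an observation at $z$ changes the
posterior mean at $x$ by $\xi\,c(x,z)/(c(z,z)+\sigma_{noise}^2)^{1/2}$, where
$\xi$ is standard normal. This has absolute value at most $|\xi|$ for all $x$.
Hence $\E f(x_t)=\E\mu_{t-1}(x_t)\le t_0+T$ for $t\le T$.

As $l\to0$, the covariance matrix of $f$ at any $M$ distinct points tends to
the identity. So $\liminf_{l\to0}\E f(x^*)$ is at least the expected maximum
of $M$ independent standard normals, for every $M$. Therefore $BR_T\to\infty$.
\end{proof}

\subsection{General Kernels}\label{sec:general}
The claim of sub-linear regret survives for every kernel satisfying
\eqref{eq:lip}.

\begin{theorem}\label{thm:sublinear}
For every $\theta>0$ and $T\ge1$,
\[
BR_T\le\sqrt{\theta\kappa_T\,T\,S_T}+(1+\Lambda)\sum_{t=1}^Tt^{-2/(d+1)},
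\]
and the right side is $o(T)$.
\end{theorem}
\begin{proof}
The inequality is Theorem~\ref{thm:general} with $\tau_t=t^{2/(d+1)}$ and
\eqref{eq:gamma}. As $\kappa_T=O(\log T)$, it remains to show that
$S_T=o(T/\log T)$. Split $[0,r]^d$ into $m^d$ equal cubes. Within a cube,
increments of $f$ are centred Gaussians with mean absolute value at most
$\Lambda/m$, and so have variance at most $\pi\Lambda^2/(2m^2)$. The posterior
variance is the least mean squared prediction error with the inputs regarded
as fixed. After $j\ge1$ visits to a cube, predicting by the average of those
observations bounds it there by $\pi\Lambda^2/(2m^2)+\sigma_{noise}^2/j$.
Summing over visits gives $S_T=O(T/m^2+m^d\log T)$. Take
$m=\lceil T^{1/(d+2)}\rceil$.
\end{proof}

\subsection{The Squared Exponential Kernel}
For the kernel used in \cite{berk}, the additive term is bounded in every
dimension. We truncate the kernel's expansion to a polynomial, as Zheng
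\cite[Theorem 3.2]{zheng} does to bound the standardised posterior error.
Theorem~\ref{thm:se} could also be deduced from Zheng's result, whose proof
uses covering numbers of polynomial images and Gaussian concentration. The
following lemma avoids those tools. It combines the use of high powers, as in
Barvinok \cite{barvinok}, with determinant-maximising points, known as Fekete
points or barycentric spanners \cite{awerbuch}.

\begin{lem}\label{lem:poly}
Let $p$ be a polynomial of total degree at most $n$, where $n\ge1$, with
centred jointly Gaussian coefficients. Suppose its standard deviation $s(x)$
is positive on $\X$. Then $Z=\max_\X|p|/s$ satisfies
$\E e^{3Z^2/8}\le4(8n)^d$.
\end{lem}
\begin{proof}
Fix an integer $m\ge0$. The functions $P/s^{2m}$ on $\X$, with $P$ a
polynomial of degree at most $2mn$, form a space $V$ of dimension
$M\le\binom{2mn+d}d\le(2n)^d\binom{m+d}d$. Take a basis $v_1,\dots,v_M$ and
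points $z_1,\dots,z_M\in\X$ maximising $|\det(v_i(z_j))|$. By Cramer's rule,
every $v\in V$ satisfies $v(x)=\sum_jc_j(x)v(z_j)$ with $|c_j(x)|\le1$. Apply
this to $v=(p/s)^{2m}$. The points $z_j$ are not random, so
\[
\E Z^{2m}\le\sum_{j=1}^M\E\big(p(z_j)/s(z_j)\big)^{2m}
=M(2m-1)!!\le M2^mm!.
\]
Summing the exponential series gives
$\E e^{3Z^2/8}\le(2n)^d\sum_m\binom{m+d}d(3/4)^m=(2n)^d4^{d+1}$.
\end{proof}

\begin{theorem}\label{thm:se}
For the squared exponential kernel there is a constant $C$, depending only on
$d$ and $r/l$, such that $BR_T\le\sqrt{\theta\kappa_T\,T\,S_T}+C$ for every
$\theta>0$ and $T\ge1$.
\end{theorem}
\begin{proof}
By \eqref{eq:gamma} and \eqref{eq:split}, it suffices to bound
$\E[f(x^*)-u_t]$ by a summable sequence. Expanding the kernel, we may write
\[
f=\sum_{j\in\mathbb{N}_0^d}\xi_j\psi_j,\qquad
\psi_j(x)=e^{-\|x\|_2^2/2l^2}\,\frac{(x/l)^j}{\sqrt{j!}},
\]
with independent standard normal $\xi_j$. Let $f_n$ be the sum over $|j|\le n$
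and let $g=f-f_n$. Since $\sum_j4^{|j|}\psi_j(x)^2=e^{3\|x\|_2^2/l^2}$, the
Cauchy--Schwarz inequality gives
\[
\varepsilon_n^2:=\E\|g\|_\infty^2\le e^{3dr^2/l^2}\sum_{|j|>n}4^{-|j|}
\le e^{3dr^2/l^2}\,2^{d-n}.
\]

Condition on $D_{t-1}$ and $\beta_t$. The vector $(\xi_j)_{|j|\le n}$ remains
Gaussian, and is non-degenerate because $\sigma_{noise}>0$. Let
$p=f_n-\E_tf_n$, let $s$ be its conditional standard deviation, and let
$Z=\max_\X|p|/s$. The exponential weight cancels in this ratio, so
Lemma~\ref{lem:poly} gives $\E_te^{3Z^2/8}\le K:=4(8n)^d$.

Put $\eta=(\E_t\|g\|_\infty^2)^{1/2}$. We have $f-\mu_{t-1}=p+g-\E_tg$, and
hence $s\le\sigma_{t-1}+\eta$. Therefore
\[
f(x^*)-u_t\le f(x^*)-\alpha_{t-1}(x^*)
\le(Z-\sqrt{\beta_t})_++(Z+1)\eta+\|g\|_\infty.
\]
The inequality $z\le e^{3z^2/8}$ gives $\E_tZ\le K$. It also gives
$(Z-\sqrt{\beta_t})_+\le e^{3(Z^2-\beta_t)/8}$, because
$(Z-\sqrt{\beta_t})^2\le Z^2-\beta_t$ when $Z\ge\sqrt{\beta_t}$. By Jensen's
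inequality and \eqref{eq:gamma},
$\E e^{-3\beta_t/8}\le(\E e^{-\beta_t/2})^{3/4}\le2t^{-3/2}$. Taking
expectations,
\[
\E[f(x^*)-u_t]\le2Kt^{-3/2}+(K+2)\varepsilon_n.
\]
With $n=\lceil4\log_2(t+1)\rceil$, the right side is summable in $t$.
\end{proof}

\subsection{Large Horizons}\label{sec:large}
Finally, the slack in Lemma~\ref{lem:quantile} absorbs these additive terms.

\begin{theorem}\label{thm:large}
Suppose that the kernel is squared exponential or that $d\le3$. For each fixed
model and each $\theta>0$, the printed inequality \eqref{eq:claim} holds with
$N_t=1$ for all sufficiently large $T$.
\end{theorem}
\begin{proof}
Theorems~\ref{thm:sublinear} and~\ref{thm:se} give
$BR_T\le\sqrt{\theta\kappa_TTS_T}+O(\sqrt T)$. As $S_T\ge S_1>0$, there is a
constant $c>0$ with $BR_T\le(\sqrt{\theta\kappa_T}+c)\sqrt{TS_T}$. Since
$\kappa_T\to\infty$, the central limit theorem shows that
$P\{\beta_T>(\sqrt{\theta\kappa_T}+c)^2\}$ tends to
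$P\{\mathcal{N}(0,1)>2c/\sqrt\theta\}>0$. It thus eventually exceeds $1/T$,
and so $(\sqrt{\theta\kappa_T}+c)^2\le q_T\le B_T$ for large $T$.
\end{proof}

\subsection{Conclusion}
The corrected regret bound for RGP-UCB follows from a volume comparison, a
Gaussian integral and the Cauchy--Schwarz inequality. The uncorrected
statement is false, although the uncorrected algorithm has sub-linear regret.
By Theorem~\ref{thm:false}, the constant in Theorem~\ref{thm:se} and the
threshold in Theorem~\ref{thm:large} must depend on the prior. For that
algorithm with a general kernel and $d\ge4$, we have proved only
Theorem~\ref{thm:sublinear}, and we do not claim \eqref{eq:claim}.

\end{document}
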